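# From Integral to Pointwise Convergence: Sharp Maximal Inequalities for Clipped Versions of Arbitrary Regression Function Estimates

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed with values in $\mathscr X\times[0,1]$, where $\mathscr X$ is any measurable space. Let $\mu$ be the law of $X$ and let $m(x)=E(Y|X=x)$. An *estimate* is a sequence of jointly measurable $[0,1]$-valued functions $m_n$ of $x$ and the first $n$ observations. The known bound on $Y$ is in force everywhere except in Theorem 4. We write $\|f\|^2=\int f^2d\mu$ and, for random $f$, $\|f\|_E^2=E\|f\|^2$.

**Definition.** For a given distribution, an estimate is *consistent* if $\|m_n-m\|_E\to0$. It is *spc* (strongly pointwise consistent) if $m_n(x)\to m(x)$ almost surely for $\mu$-almost all $x$. It is *cpc* (completely pointwise consistent) if, for $\mu$-almost all $x$, $\sum_nP(|m_n(x)-m(x)|>\varepsilon)<\infty$ for every $\varepsilon>0$.

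The $k_n$-nearest neighbor estimate on $R^d$ is consistent for all distributions when $k_n\to\infty$ and $k_n/n\to0$ (Stone, 1977; Devroye, 1982a). Devroye showed, under regularity conditions on $k_n$, that the extra requirement for spc is exactly $k_n/\log\log n\to\infty$, and that for cpc it is $k_n/\log n\to\infty$. He also noted that passing from integral to pointwise convergence is the difficult direction.

Distribution-free pointwise results have since been obtained one estimate at a time, from the structure of local averages; see Greblicki, Krzyżak and Pawlak (1984), Kozek, Leslie and Schuster (1998), Algoet and Györfi (1999) and Walk (2008). For many other estimates only the integrated error is under control. We ask whether every estimate can be made pointwise convergent without losing its accuracy, and whether Devroye's two logarithms are prices that every method must pay.

The iterated logarithm can always be avoided. Any estimate $m_n$ has a *clipped version* $\hat m_n$ such that, for every distribution,

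$$\Big\|\sup_{N\ge n}|\hat m_N-m|\Big\|_E\le\sqrt2\,\|m_{n'}-m\|_E+O\Big(\frac{\log\log n}{\sqrt n}\Big). \tag{1}$$

Here $n'\le n$ is at least a prescribed fraction of $n$, which may be taken close to one. The supremum is inside the integral, so consistency of $m_n$ implies that $\hat m_n$ is spc. Without the supremum the constant is $1$. In addition, the expected number of times that $\hat m_n(X)$ ever changes by $\varepsilon$ is $O(\varepsilon^{-2})$, uniformly over all distributions. Neither $\sqrt2$ nor the order $\varepsilon^{-2}$ can be improved by any method that is consistent for all distributions.

The single logarithm cannot be avoided. Complete pointwise convergence can be added to every consistent estimate, keeping the order of its error at sample size $\ell_n$, if and only if $\ell_n=O(n/\log n)$.

If the squared errors are summable along $n=2^j$, freezing the estimate between these times already makes it spc. But no such rate holds for all distributions (Devroye, 1982b; Györfi et al., 2002, Chapter 3). Inequality (1) needs no rate, no metric and no knowledge of how $m_n$ is computed.

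We now define $\hat m_n$. A *lattice* is a set of functions closed under pointwise maximum $\vee$ and minimum $\wedge$. A *chain* is a set of functions that is totally ordered pointwise. Fix $\theta\in(0,1]$ and put

$$n_0=\lceil1/\theta\rceil,\qquad n_j=\lceil(1+\theta)n_{j-1}\rceil,\qquad \nu_j=n_j-n_{j-1}.$$

For $j\ge1$ and $n_j\le n<n_{j+1}$ let $n'=n_{j-1}$. Then $n'\ge n/(1+2\theta)^2$.

We construct functions $F_0=0,F_1,F_2,\dots$ and keep two records of them. The first consists of the running extrema

$$a_{s,j}=\min_{s\le i\le j}F_i,\qquad b_{s,j}=\max_{s\le i\le j}F_i .$$

The second consists of *windows* $I_{r,j}(x)=[u_{r,j}(x),v_{r,j}(x)]$, $r\ge1$. We start from $I_{r,0}(x)=[0,2^{-r}]$, and obtain $I_{r,j}(x)$ by translating $I_{r,j-1}(x)$ as little as possible so that it contains $F_j(x)$.

At stage $j\ge1$, let $\mathscr L_j$ be the lattice generated by the function $f_j=m_{n_{j-1}}$ and the two sets

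$$\mathscr C_j=\{0,1\}\cup\{a_{s,j-1},b_{s,j-1}:0\le s<j\},\qquad \mathscr W_j=\{1\}\cup\{u_{r,j-1},v_{r,j-1}:r\ge1,\ 4^r<j\}.$$

Let $F_j$ minimize

$$\hat R_j(g)=\frac1{\nu_j}\sum_{n_{j-1}<i\le n_j}(g(X_i)-Y_i)^2 \tag{2}$$

over $\mathscr L_j$. Ties are broken by the enumeration in Lemma 2. Finally, $\hat m_n=F_j$ for $n_j\le n<n_{j+1}$, and $\hat m_n=0$ for $n<n_1$.

The windows serve only to bound the number of changes. Without them, $F_j$ is simply $f_j$ clipped between two members of $\mathscr C_j$, chosen on fresh data.

Section 2 contains the lemmas. Section 3 contains the results above, a version for integrable $Y$, and a maximal inequality for certain least squares estimates that need no clipping.

## 2. Lemmas

**Lemma 1.** *(Minimization over a lattice.) Let $\hat R(g)$ be an average of finitely many terms $\lambda(g(x_i),y_i)$, where $\lambda$ is any real function. If $F$ minimizes $\hat R$ over a lattice $\mathscr L$, then for all $g\in\mathscr L$,*

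$$\hat R(F\vee g)\le\hat R(g),\qquad \hat R(F\wedge g)\le\hat R(g).$$

*Proof of Lemma 1.* At each point, the values of $F\vee g$ and $F\wedge g$ are those of $F$ and $g$ in some order. Hence $\hat R(F\vee g)+\hat R(F\wedge g)=\hat R(F)+\hat R(g)$. Each term on the left is at least $\hat R(F)$.

**Lemma 2.** *(Two chains generate a small lattice.) Let $\mathscr C\ni0,1$ and $\mathscr W\ni1$ be finite chains of $[0,1]$-valued functions, and let $f$ be $[0,1]$-valued. The lattice they generate consists of the functions*

$$\bigvee_{w\in\mathscr W}\big[(c_w\wedge w)\vee(c'_w\wedge w\wedge f)\big],\qquad c_w,c'_w\in\mathscr C .$$

*It therefore has at most $|\mathscr C|^{2|\mathscr W|}$ members.*

*Proof of Lemma 2.* By distributivity, every member is a maximum of minima of generators. Since both chains contain $1$, each such minimum has the form $c\wedge w$ or $c\wedge w\wedge f$. Among terms with the same form and the same $w$, keep the one with the largest $c$. For a missing term take $c=0$.

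**Lemma 3.** *(Windows.)*

(i) *For all $r,j,x$ we have $I_{r+1,j}(x)\subseteq I_{r,j}(x)\subseteq[0,1]$. In particular $\mathscr W_j$ is a chain.*

(ii) *Let $[u,v]$ have length $h$ and midpoint $w$. Let $w'$ be its midpoint after the shortest translation that makes it contain $F$. Then for all real $y$,*

$$(w'-y)^2-(w-y)^2+h|w'-w|=\big[(F\vee v-y)^2-(v-y)^2\big]+\big[(F\wedge u-y)^2-(u-y)^2\big].$$

*Proof of Lemma 3.* Let two nested intervals be translated to contain $F$. If $F$ lies in the smaller one, neither moves. If it lies only in the larger one, the smaller one moves until it reaches $F$ and stays inside the larger. If it lies in neither, both end with $F$ as their endpoint on the same side. Thus nesting is preserved, and (i) follows by induction, because $[0,1]$ never moves.

In (ii), both sides vanish when $u\le F\le v$. When $F=v+t$ with $t>0$, both equal $t^2+2t(v-y)$. The case $F<u$ is symmetric.

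**Lemma 4.** *(Comparisons on fresh data.) Let $\mathscr L$ be a fixed set of at most $e^\kappa$ measurable $[0,1]$-valued functions, and let $\hat R(g)=\nu^{-1}\sum_{i\le\nu}(g(X_i)-Y_i)^2$. There is a random variable $\delta\ge0$ with*

$$P\big(\delta^2>8(2\kappa+t)/\nu\big)\le e^{-t}\quad(t>0),\qquad E\delta^2\le8(2\kappa+1)/\nu, \tag{3}$$

*such that $g,h\in\mathscr L$ and $\hat R(g)\le\hat R(h)$ imply*

$$\|g-m\|\le\|h-m\|+2\delta,\qquad \|g-m\|^2\le\|h-m\|^2+3\delta . \tag{4}$$

*Proof of Lemma 4.* Let $\delta$ be the least nonnegative number such that for all $g,h\in\mathscr L$,

$$\|g-m\|^2-\|h-m\|^2\le\hat R(g)-\hat R(h)+\delta\|g-h\|+\delta^2 .$$

Clearly $\delta\le\sqrt2$. The variable $Z=(g(X)-Y)^2-(h(X)-Y)^2$ has mean $\|g-m\|^2-\|h-m\|^2$, and it satisfies $|Z|\le1$ and $EZ^2\le4\|g-h\|^2$. By Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10), $EZ$ exceeds the sample mean by more than

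$$\sqrt{8s/\nu}\,\|g-h\|+2s/(3\nu)$$

with probability at most $e^{-s}$. Take $s=2\kappa+t$ and sum over all pairs. This gives the tail bound in (3), and integration gives the bound on $E\delta^2$.

Now let $\hat R(g)\le\hat R(h)$, and put $\alpha=\|g-m\|$ and $\beta=\|h-m\|$. Then $\alpha^2-\beta^2\le\delta(\alpha+\beta)+\delta^2$. If $\alpha+\beta>\delta$, division gives $\alpha-\beta\le2\delta$. Otherwise $\alpha\le\delta$. Finally, $\|g-h\|\le1$ gives $\alpha^2-\beta^2\le\delta+\delta^2\le3\delta$.

The last two lemmas are needed for the lower bounds.

**Definition.** $\mathscr U$ is the class of distributions for which $X$ is uniform on $[0,1)$ and $Y\in\{0,1\}$.

**Lemma 5.** *(A consistent estimate can be made to trace a martingale.) Let $\sigma_1,\dots,\sigma_T$ be independent fair signs. Let $M_i=\phi_i(\sigma_1,\dots,\sigma_i)$, $0\le i\le T$, be a $[0,1]$-valued martingale for their filtration, with $M_0=1/2$. Let $m_n$ and $\tilde m_n$ be consistent throughout $\mathscr U$, let $n\ge\ell_n\to\infty$, and let $\eta>0$.*

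*For every large $n$ there are integers $n=t_0<\dots<t_T$ and random step functions $G_0,\dots,G_T$ such that:*

(i) *for each $x$, $(G_i(x))_{i\le T}$ is distributed as $(M_i)_{i\le T}$;*

(ii) *if the data come from the member of $\mathscr U$ with $m=G_T$, then*

$$E\|m_{\ell_n}-G_0\|^2\le\eta^2,\qquad E\|\tilde m_{t_i}-G_i\|^2\le\eta^2\quad(0\le i\le T),$$

*where the expectations include the draw of the step functions.*

*Proof of Lemma 5.* At level $i$, divide $[0,1)$ into $D_i$ equal cells, where $D_0=1$ and $D_i$ is a multiple of $D_{i-1}$. Give all cells of levels $1,\dots,T$ independent fair signs. Let $\sigma_i(x)$ be the sign of the level $i$ cell containing $x$, and put $G_i(x)=\phi_i(\sigma_1(x),\dots,\sigma_i(x))$. Then (i) holds.

We choose $t_0,D_1,t_1,D_2,\dots$ in this order. Once $D_i$ is fixed, $G_i$ has finitely many possible realizations. By consistency we can take $t_i>t_{i-1}$ such that $\|\tilde m_{t_i}-G_i\|_E^2\le\eta^2/2$ for each realization, when the regression function is $G_i$ itself. For $i=0$ any large $t_0=n$ will do, and the same bound then holds for $m_{\ell_n}$. Next take $D_{i+1}\ge t_i^2/\eta^2$.

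Now draw the data with $m=G_T$, and let $i<T$. Except on an event of probability at most $\eta^2/2$, the points $X_1,\dots,X_{t_i}$ lie in distinct cells of level $i+1$. Condition on such points and on the signs of levels up to $i$. The values $G_T(X_k)$ are then independent with means $G_i(X_k)$, so the $Y_k$ are independent Bernoulli variables with these means.

Hence, given the signs up to level $i$, the law of the first $t_i$ observations is within $\eta^2/2$ in total variation of their law under $G_i$. Squared errors lie in $[0,1]$, so (ii) follows. For $i=T$ the two laws coincide.

**Lemma 6.** *(Nearest neighbors and step functions.) Consider a member of $\mathscr U$ with $m=g+e$, where $e\ge0$ and $g$ is $[0,1]$-valued and constant on each of $D$ intervals that partition $[0,1)$. The $k$-nearest neighbor estimate from $\ell\ge k$ observations satisfies*

$$\|m_\ell-m\|_E^2\le\frac1k+\frac{2kD}{\ell}+3\int e .$$

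*Proof of Lemma 6.* Let $X_{(1)},\dots,X_{(k)}$ be the neighbors of $X$. Given $X,X_1,\dots,X_\ell$, the variance of $m_\ell(X)$ is at most $1/k$. The squared bias is at most $k^{-1}\sum_i|m(X_{(i)})-m(X)|$.

Arrange the $\ell+1$ exchangeable points in increasing order. The $k$ neighbors of any point lie within $k$ places of it. So at most $2kD$ points have a neighbor in another interval, and $g$ contributes at most $2kD/(\ell+1)$. Also, each point is a neighbor of at most $2k$ others, whence $Ek^{-1}\sum_ie(X_{(i)})\le2\int e$. The term $Ee(X)$ adds $\int e$.

## 3. Main Results

Throughout, $C$ denotes constants that depend on $\theta$ only, and

$$\Delta_n=n^{-1/2}\log\log(n+15).$$

The *number of $\varepsilon$-jumps* of an estimate $g_n$ at $x$, written $J_\varepsilon(g,x)$, is the supremum of those $K$ for which there are indices $s_1<t_1\le s_2<t_2\le\dots\le s_K<t_K$ with $|g_{t_k}(x)-g_{s_k}(x)|\ge\varepsilon$ for every $k$.

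**Theorem 1.** *Let $m_n$ be any estimate and $\hat m_n$ its clipped version. For every distribution on $\mathscr X\times[0,1]$ there are random variables $\xi_n\ge0$, with $(E\xi_n^2)^{1/2}\le C\Delta_n$ and $\xi_n=O(\Delta_n)$ almost surely, such that for all $n\ge n_1$,*

$$\|\hat m_n-m\|\le\|m_{n'}-m\|+\xi_n, \tag{5}$$

$$\Big\|\sup_{N\ge n}|\hat m_N-m|\Big\|\le\sqrt2\,\big(\|m_{n'}-m\|+\xi_n\big). \tag{6}$$

*Moreover,*

$$E\int J_\varepsilon(\hat m,x)\,\mu(dx)\le C\varepsilon^{-2},\qquad0<\varepsilon\le1 . \tag{7}$$

*In particular, $\hat m_n(x)$ always converges almost surely for $\mu$-almost all $x$, and $\hat m_n$ is spc for every distribution for which $m_n$ is consistent.*

**Theorem 2.** *Let $m_n$ and $\tilde m_n$ be any estimates that are consistent throughout $\mathscr U$, and let $n\ge\ell_n\to\infty$. For every $0<K<\sqrt2$,*

$$\liminf_{n\to\infty}\ \sup_{\mathscr U}\Big\{\Big\|\sup_{N\ge n}|\tilde m_N-m|\Big\|_E-K\|m_{\ell_n}-m\|_E\Big\}>0 . \tag{8}$$

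*Also, for $0<\varepsilon\le1/4$,*

$$\sup_{\mathscr U}E\int J_\varepsilon(\tilde m,x)\,\mu(dx)\ge\frac1{64\varepsilon^2}. \tag{9}$$

For the next theorem put $\bar\rho_\ell=\sup_{N\ge\ell}\|m_N-m\|_E$.

**Theorem 3.** *Let $\ell_n\le n$ be nondecreasing positive integers tending to infinity.*

(i) *Suppose that $\ell_n=O(n/\log n)$. For every estimate $m_n$ there is an estimate $\tilde m_n$ such that, for all large $n$ and all distributions on $\mathscr X\times[0,1]$,*

$$\|\tilde m_n-m\|_E\le\sqrt2\,\bar\rho_{\ell_n}+C\Delta_{\ell_n}.$$

*It is cpc for every distribution for which $m_n$ is consistent.*

(ii) *Suppose that $\ell_n\log n/n$ is unbounded, and let $\varepsilon_n\downarrow0$. There is a $k_n$-nearest neighbor estimate $m_n$ on $[0,1)$, with $k_n\to\infty$ and $k_n/n\to0$, that has the following property. Any estimate $\tilde m_n$ satisfying*

$$\|\tilde m_n-m\|_E=O(\bar\rho_{\ell_n}+\varepsilon_n) \tag{10}$$

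*for each member of $\mathscr U$ fails to be cpc for some member of $\mathscr U$. The constant in (10) may depend on the distribution.*

In the next theorem $Y$ and the estimates are real-valued. The squared error is replaced by

$$\Psi(a,b)=\int_b^a(t-b)e^{-|t|}\,dt .$$

As a function of $a$, this decreases strictly to $0$ at $a=b$ and then increases strictly. It never exceeds $2+2|b|$.

**Theorem 4.** *For every real-valued estimate $m_n$ there is an estimate $m_n^*$ such that, whenever $E|Y|<\infty$ and $n\ge n_1$,*

$$E\int\sup_{N\ge n}\Psi(m_N^*,m)\,d\mu\le2E\int\Psi(m_{n'},m)\,d\mu+4E\big(|Y|-(n')^{1/4}\big)^++Cn^{1/4}\Delta_n .$$

*Thus $m_n^*$ is spc whenever $E|Y|<\infty$ and $m_n(X)\to m(X)$ in probability.*

The last theorem concerns estimates that are not modified in any way. We return to $Y\in[0,1]$.

**Theorem 5.** *Let $\mathscr F_1\subseteq\mathscr F_2\subseteq\cdots$ be lattices of measurable $[0,1]$-valued functions. Let $m_n$ be an estimate that minimizes $R_n(g)=n^{-1}\sum_{i\le n}(g(X_i)-Y_i)^2$ over $\mathscr F_n$. Put $R(g)=E(g(X)-Y)^2$ and $\Gamma_n=E\sup_{g\in\mathscr F_n}|R_n(g)-R(g)|$, assuming that the supremum is measurable. Then*

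$$\Big\|\sup_{N\ge n}|m_N-m|\Big\|_E^2\le2\inf_{g\in\mathscr F_n}\|g-m\|^2+2\sum_{i\ge n}\frac{\Gamma_i}{i}. \tag{11}$$

*In particular, let $\mathscr X$ be a metric space that can be covered by $O(\varepsilon^{-d})$ balls of radius $\varepsilon$ as $\varepsilon\downarrow0$, and let $0<\beta<1/d$. Least squares over the $[0,1]$-valued functions with Lipschitz constant $n^\beta$ is spc for every Borel distribution on $\mathscr X\times[0,1]$.*

*Remark 1.* (The nearest neighbor estimate.) On $R^d$, the clipped $k_n$-nearest neighbor estimate is spc for all distributions with $Y\in[0,1]$ as soon as $k_n\to\infty$ and $k_n/n\to0$. By (5), it keeps the integrated error of the original, up to $\xi_n$ and the change from $n$ to $n'$. No iterated logarithm and no regularity of $k_n$ is involved.

The same holds for any weights, any data-dependent choice of $k_n$ and any metric space for which the original is consistent; see Györfi et al. (2026) for criteria in metric spaces. On $R^d$, Theorem 4 and the weak convergence theorem of Devroye (1981) give an spc version for all integrable $Y$.

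### Proof of Theorem 1

The set $\mathscr C_j$ is a chain, because

$$0\le a_{0,j-1}\le\dots\le a_{j-1,j-1}=b_{j-1,j-1}\le\dots\le b_{0,j-1}\le1 .$$

It has at most $2j+2$ members. By Lemma 3, $\mathscr W_j$ is a chain, and it has at most $1+\log_2j$ members. Lemma 2 gives

$$\log|\mathscr L_j|\le\kappa_j=2(1+\log_2j)\log(2j+2).$$

The lattice $\mathscr L_j$ depends only on the first $n_{j-1}$ observations. Apply Lemma 4 conditionally on them, to $\mathscr L_j$ and the criterion (2), and call the resulting variable $\delta_j$. For $n_j\le n<n_{j+1}$ put

$$\xi_n=2\sum_{i\ge j}\delta_i .$$

We have $\kappa_i\le C\log^2(i+2)$ and $\nu_i\ge\theta n_i/3$. So (3) gives

$$(E\delta_i^2)^{1/2}\le Cn_i^{-1/2}\log(i+2).$$

By (3) with $t=2\log(i+1)$ and the Borel–Cantelli lemma, $\delta_i$ is also of this order almost surely. Since $n_i\ge(1+\theta)^{i-j}n_j$, $n\le3n_j$ and $j\le C\log n$, summation gives both bounds on $\xi_n$.

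*The maximal inequality.* As $f_j\in\mathscr L_j$, we have $\hat R_j(F_j)\le\hat R_j(f_j)$. By (4),

$$\|F_j-m\|\le\|f_j-m\|+2\delta_j, \tag{12}$$

which proves (5).

Let $i>j$. Then $b_{j,i}=F_i\vee b_{j,i-1}$ and $b_{j,i-1}\in\mathscr L_i$. Lemma 1 gives $\hat R_i(b_{j,i})\le\hat R_i(b_{j,i-1})$, and so by (4),

$$\|b_{j,i}-m\|\le\|b_{j,i-1}-m\|+2\delta_i .$$

Thus the error of the running maximum can grow only by the sampling error. Starting from $b_{j,j}=F_j$ and using (12), we obtain

$$\|b_{j,i}-m\|\le\|f_j-m\|+\xi_n\qquad\text{for all }i\ge j .$$

The same argument applies to $a_{j,i}$. At every point,

$$\max_{j\le l\le i}(F_l-m)^2\le(a_{j,i}-m)^2+(b_{j,i}-m)^2 .$$

Integrate and let $i\to\infty$. This is (6).

*The jumps.* Choose $r\ge1$ such that $h=2^{-r}$ satisfies $2h\le\varepsilon<4h$. Let $w_j$ be the midpoint of $I_{r,j}$. For $j>4^r$, both endpoints of $I_{r,j-1}$ belong to $\mathscr L_j$.

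Use Lemma 3(ii) with $F=F_j(x)$ and $y=m(x)$, and integrate over $x$. By Lemma 1 and (4), each of the two brackets has integral at most $3\delta_j$. Therefore

$$h\int|w_j-w_{j-1}|\,d\mu\le\|w_{j-1}-m\|^2-\|w_j-m\|^2+6\delta_j .$$

The sum over $j>4^r$ telescopes and gives

$$h\int\sum_{j>4^r}|w_j-w_{j-1}|\,d\mu\le1+3\xi_{n_1}.$$

Since $|F_j-w_j|\le h/2$, an $\varepsilon$-jump of the sequence $F_j$ between stages $s$ and $t$ forces $|w_t-w_s|\ge h$. At most $4^r=h^{-2}$ successive jumps start before stage $4^r$. Hence

$$\int J_\varepsilon(\hat m,x)\,\mu(dx)\le h^{-2}(2+3\xi_{n_1})\le16\,\varepsilon^{-2}(2+3\xi_{n_1}),$$

and (7) follows.

A bounded sequence with finitely many $\varepsilon$-jumps for each $\varepsilon$ converges. With Fubini's theorem, this gives the first convergence statement. Next, put $S_n=\sup_{N\ge n}|\hat m_N-m|$. This sequence decreases in $n$. If $m_n$ is consistent, then $\|S_n\|_E\to0$ by (6). So $S_n\to0$ almost everywhere for $P\times\mu$, and $\hat m_n$ is spc.

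### Proof of Theorem 2

*The constant.* Consider a symmetric random walk that starts at $1/2$ and has steps $\pm1/(2L)$. Let $\tau$ be the first time that its range has length $1/2$. Up to time $\tau$ it stays in $[0,1]$.

When the range first has $i-1$ steps, the walk is at one end of it. By the gambler's ruin formula, the expected wait for the next extension is $i$. Thus $E\tau=L(L+1)/2$, and by Wald's identity the mean square displacement at $\tau$ is $(L+1)/(8L)$. The largest distance between the position at $\tau$ and an earlier position is exactly $1/2$. The ratio of $1/4$ to $(L+1)/(8L)$ tends to $2$.

Let $M_i$ be the walk stopped at $\tau\wedge T$. We can therefore fix $L$, and then $T$, so that

$$\gamma=\Big(E\max_{i\le T}(M_i-M_T)^2\Big)^{1/2}-K\big(E(M_0-M_T)^2\big)^{1/2}>0 .$$

Apply Lemma 5 with $\eta(\sqrt{T+1}+K)<\gamma/2$. For each realization of $m=G_T$, let $A$ and $B$ be the two norms in (8). Averaging over the realizations and using Minkowski's inequality, we get

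$$(EA^2)^{1/2}\ge\Big(E\max_{i\le T}(M_i-M_T)^2\Big)^{1/2}-\eta\sqrt{T+1},$$

$$(EB^2)^{1/2}\le\big(E(M_0-M_T)^2\big)^{1/2}+\eta .$$

So $A\le KB+\gamma/2$ cannot hold for every realization. This is true for all large $n$, and (8) follows.

*The jumps.* Take $L=\lfloor1/(4\varepsilon)\rfloor$, so that each step has size at least $2\varepsilon$. Now let $\tau$ be the hitting time of $\{0,1\}$, so that $E\tau=L^2$. Stop the walk at $\tau\wedge T$ and apply Lemma 5.

If $|\tilde m_{t_i}(x)-G_i(x)|\le\varepsilon/2$ for all $i\le T$, each step of the walk at $x$ produces an $\varepsilon$-jump of the estimate. By Chebyshev's inequality, this condition fails on a set of $P\times\mu$-measure at most $4(T+1)\eta^2/\varepsilon^2$. The left side of (9) is therefore at least

$$E(\tau\wedge T)-4T(T+1)\eta^2/\varepsilon^2 .$$

Let $\eta\downarrow0$ and then $T\to\infty$. The limit is $L^2\ge1/(64\varepsilon^2)$.

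### Proof of Theorem 3

*The sufficiency.* Take $\theta=1$, so that $n_j=2^j$ and $(4\ell)'>\ell$. Form $K_n=\lfloor n/(4\ell_n)\rfloor$ disjoint groups of $4\ell_n$ observations. There is a $c>0$ such that $K_n\ge c\log n$ for all large $n$. Compute the clipped estimate on each group, and let $\tilde m_n(x)$ be the lower median of the $K_n$ values. If $K_n=0$, put $\tilde m_n=0$.

At least half of these values are as far from $m(x)$ as their median is. Consequently

$$\|\tilde m_n-m\|_E^2\le2\|\hat m_{4\ell_n}-m\|_E^2,$$

and (5) gives the bound on the error. For the same reason,

$$P(|\tilde m_n(x)-m(x)|>\varepsilon)\le(4q_n)^{K_n/2},\qquad q_n=P(|\hat m_{4\ell_n}(x)-m(x)|>\varepsilon).$$

If $m_n$ is consistent, Theorem 1 shows that for almost all $x$, $q_n\to0$ for every $\varepsilon$. The last bound is then eventually smaller than $n^{-2}$.

*The necessity.* For $j\ge2$ put $p_j=2^{-j^2}$ and $H_j=1/p_{j+1}$. We choose sample sizes $t_2<t_3<\cdots$ recursively. Write $L_j=\ell_{t_j}$, and let $D_j$ be the largest power of two not exceeding $L_j/H_j^2$. We require that $L_j$ and $D_j$ increase strictly and that

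$$D_j\ge\frac1{p_j},\qquad \varepsilon_{t_j}^2\le p_{j+1},\qquad \frac{t_j}{D_j}\le\frac{\log t_j}{j}. \tag{13}$$

This is possible because $t_j/D_j\le2H_j^2t_j/\ell_{t_j}$ and $\ell_n\log n/n$ is unbounded.

Let $k_\ell=H_j$ for $L_j\le\ell<L_{j+1}$, and $k_\ell=1$ for $\ell<L_2$. Then $k_\ell\to\infty$ and $k_\ell/\ell\to0$. Let $m_\ell$ be the corresponding nearest neighbor estimate.

We next draw a regression function at random. At level $j$, divide $[0,1)$ into $D_j$ equal cells, grouped into consecutive blocks of $1/p_j$ cells. Mark one uniformly chosen cell in each block, independently over all blocks and levels. Let $\omega$ denote the collection of marks, and let $A_j$ be the union of the marked cells of level $j$. It has measure $p_j$. Put

$$A=\bigcup_{j\ge2}A_j,\qquad m=\tfrac14+\tfrac12\,1_A .$$

The measure of $A$ is at most $1/8$. Let $P_\omega$ govern data from the member of $\mathscr U$ with this regression function.

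For $L_j\le\ell<L_{j+1}$, apply Lemma 6 with $g=\frac14+\frac12 1_{A_2\cup\dots\cup A_j}$. Here $\int e\le\frac12\sum_{i>j}p_i\le p_{j+1}$, so that for every $\omega$,

$$\|m_\ell-m\|_E^2\le3/H_j+3p_{j+1}=6p_{j+1}.$$

Suppose that $\tilde m_n$ satisfies (10). Then for each $\omega$, as $j\to\infty$,

$$\sup_{n\ge t_j}\|\tilde m_n-m\|_E^2=O(p_{j+1})=o(p_j). \tag{14}$$

Define

$$\pi_n(\omega,x)=P_\omega\big(\tilde m_n(x)>\tfrac12\big),\qquad \bar\pi_j(\omega,x)=\frac1{t_j}\sum_{t_j<n\le2t_j}\pi_n(\omega,x).$$

On $A_j$ we have $m=3/4$, so $\int_{A_j}(1-\pi_n)\,dx\le16\|\tilde m_n-m\|_E^2$. By (14), for each $\omega$,

$$\frac1{p_j}\int_{A_j}\big(1-\bar\pi_j(\omega,x)\big)\,dx\to0 . \tag{15}$$

This quantity lies in $[0,1]$, so its average over $\omega$ also tends to zero.

Obtain $\omega^{j,x}$ from $\omega$ by moving the mark of the level $j$ block containing $x$ to the cell containing $x$. For fixed $x$, $\omega^{j,x}$ has the law of $\omega$ conditioned on $x\in A_j$, an event of probability $p_j$. The average of (15) over $\omega$ therefore equals the average of $1-\bar\pi_j(\omega^{j,x},x)$ over $(\omega,x)$. Hence, along a subsequence of $j$,

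$$\bar\pi_j(\omega^{j,x},x)\to1\qquad\text{for almost all }(\omega,x). \tag{16}$$

The regression functions belonging to $\omega$ and $\omega^{j,x}$ take the values $1/4$ and $3/4$, and they differ on a set of measure at most $2/D_j$. Under $P_\omega$, the likelihood ratio of one observation thus has second moment at most

$$1+\frac2{D_j}\cdot\frac{1/4}{3/16}\le e^{3/D_j}.$$

By the Cauchy–Schwarz inequality and (13), for $n\le2t_j$,

$$\pi_n(\omega^{j,x},x)^2\le e^{3n/D_j}\,\pi_n(\omega,x)\le t_j^{6/j}\,\pi_n(\omega,x).$$

Summation and Jensen's inequality give

$$\sum_{t_j<n\le2t_j}\pi_n(\omega,x)\ge t_j^{1-6/j}\,\bar\pi_j(\omega^{j,x},x)^2 .$$

By (16), $\sum_n\pi_n(\omega,x)=\infty$ for almost all $(\omega,x)$. Fix an $\omega$ for which this holds at almost all $x$. Outside $A$ we have $m=1/4$. Thus

$$\sum_nP_\omega\big(|\tilde m_n(x)-m(x)|>\tfrac14\big)=\infty$$

on a set of $x$ of measure at least $7/8$, and $\tilde m_n$ is not cpc.

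### Proof of Theorem 4

Put $\lambda(a,y)=\int_0^a(t-y)e^{-|t|}dt$. This function is affine in $y$, and

$$|\lambda(a,y)|\le1+|y|,\qquad|\lambda(a,y)-\lambda(a,y')|\le|y-y'| .$$

With $Q(g)=E\lambda(g(X),Y)$, we have $Q(g)-Q(m)=\int\Psi(g,m)\,d\mu$.

Let $Y^{(j)}$ be $Y$ truncated at $\pm T_j$, where $T_j=n_{j-1}^{1/4}$. Put $Q_j(g)=E\lambda(g(X),Y^{(j)})$ and $e_j=E(|Y|-T_j)^+$. Uniformly in $g$,

$$|Q_j-Q|\le e_j,\qquad|Q_j-Q_{j-1}|\le e_{j-1}-e_j . \tag{17}$$

Define $m_n^*$ like $\hat m_n$, with two changes. First, $\mathscr L_j$ is generated by $f_j$ and the running extrema alone. Second, (2) is replaced by the average $\hat Q_j(g)$ of $\lambda(g(X_i),Y_i^{(j)})$ over the same block.

Lattice operations commute with a strictly increasing map of $R$ into $(0,1)$. Hence Lemma 2 with $\mathscr W=\{1\}$ gives $|\mathscr L_j|\le(2j+2)^2$. Let $\gamma_j=\max_{\mathscr L_j}|\hat Q_j-Q_j|$. By Hoeffding's inequality,

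$$E\gamma_j\le CT_j\big(\log(2j+2)/\nu_j\big)^{1/2}.$$

So $\sum_{l\ge j}E\gamma_l\le Cn^{1/4}\Delta_n$ for $n_j\le n<n_{j+1}$.

We have $Q_j(F_j)\le Q_j(f_j)+2\gamma_j$. For $i>j$, Lemma 1 and (17) give

$$Q_i(b_{j,i})\le Q_i(b_{j,i-1})+2\gamma_i\le Q_{i-1}(b_{j,i-1})+e_{i-1}-e_i+2\gamma_i .$$

The truncation errors telescope. Using (17) at both ends, we find

$$Q(b_{j,i})\le Q(f_j)+2e_j+2\sum_{l\ge j}\gamma_l,$$

and the same holds for $a_{j,i}$. By the shape of $\Psi$,

$$\max_{j\le l\le i}\Psi(F_l,m)\le\Psi(a_{j,i},m)+\Psi(b_{j,i},m).$$

Integrate and let $i\to\infty$ to obtain the stated inequality.

If $m_n(X)\to m(X)$ in probability, its right side tends to zero by dominated convergence, since $\Psi(\cdot,m)\le2+2|m|$. Therefore $\Psi(m_n^*,m)\to0$ almost everywhere for $P\times\mu$. By the strict monotonicity of $\Psi$ on each side of $m$, $m_n^*$ is spc.

### Proof of Theorem 5

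We may assume that the series in (11) converges, so that $\liminf\Gamma_N=0$. Fix $n$. For $N\ge n$ put

$$b_N=m_n\vee\dots\vee m_N\in\mathscr F_N,\qquad z_N=ER_N(b_N).$$

By Lemma 1, $R_N(b_N)\le R_N(b_{N-1})$ for $N>n$. The function $b_{N-1}$ is independent of the $N$-th observation. Hence

$$Nz_N\le(N-1)z_{N-1}+ER(b_{N-1})\le Nz_{N-1}+\Gamma_{N-1}.$$

Also $z_n\le\inf_{\mathscr F_n}R$. It follows that

$$ER(b_N)\le z_N+\Gamma_N\le\inf_{\mathscr F_n}R+\sum_{i\ge n}\frac{\Gamma_i}{i}+\Gamma_N .$$

The running minimum obeys the same bound. Subtract $R(m)$ and add the two bounds, as in the proof of (6). Then let $N\to\infty$ along a sequence with $\Gamma_N\to0$. This proves (11).

The Lipschitz classes are increasing lattices, and they are compact in the supremum norm when regarded on the completion of $\mathscr X$. A measurable minimizer is obtained by solving the strictly convex problem at the distinct data points and taking the largest Lipschitz extension bounded by $1$.

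Choose $\gamma>0$ with $(\beta+\gamma)d<1$. Partition $\mathscr X$ into $O(n^{(\beta+\gamma)d})$ Borel sets of diameter at most $n^{-\beta-\gamma}$. Each member of $\mathscr F_n$ is within $2n^{-\gamma}$ of a function that is constant on these sets and has values in the multiples of $n^{-\gamma}$ in $[0,1]$. Hoeffding's inequality for this finite family gives

$$\Gamma_n=O\Big(n^{-\gamma}+\sqrt{n^{(\beta+\gamma)d-1}\log n}\Big),$$

so $\sum\Gamma_n/n<\infty$. Bounded Lipschitz functions are dense in $L_2(\mu)$, and truncation to $[0,1]$ only improves the approximation of $m$. Thus the right side of (11) tends to zero, and the estimate is spc.

*Remark 2.* (Pointwise rates.) Suppose that $\rho_n\downarrow0$ and $\|m_{n'}-m\|_E+\Delta_n=O(\rho_n)$. Then, however slowly $\rho_n$ decreases,

$$|\hat m_n(x)-m(x)|=o\big(\rho_n\log(1/\rho_n)\big)\quad\text{almost surely, for $\mu$-almost all }x .$$

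Indeed, let $N_k$ be the first $n\ge n_1$ with $\rho_n\le2^{-k}$. By (6), $\sum_k4^kk^{-2}\|S_{N_k}\|_E^2<\infty$, so $S_{N_k}=o(k2^{-k})$ almost everywhere. For $N_k\le n<N_{k+1}$ we have $2^{-k-1}<\rho_n\le2^{-k}$. We do not claim that clipping preserves a faster rate that $m_n$ may have at a particular point, or that $\Delta_n$ is the smallest possible remainder.

*Remark 3.* (Symmetric estimates.) The clipped estimate depends on the order of the data, but this is not what removes the iterated logarithm. Let $\bar m_N$ be the average of $\hat m_N$ over all permutations of the first $N$ observations. Then $\bar m_N(x)=E(\hat m_N(x)|\mathscr E_N)$, where $\mathscr E_N$ is the decreasing sequence of $\sigma$-fields of events invariant under these permutations. For $N\ge n$,

$$|\bar m_N(x)-m(x)|\le E(S_n(x)|\mathscr E_N).$$

Doob's $L_2$ inequality for reversed martingales shows that the symmetric estimate $\bar m_n$ satisfies (1) with $2\sqrt2$ in place of $\sqrt2$.

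*Remark 4.* (Discrimination.) Let $Y\in\{0,1\}$ and let $g_n$ be any $\{0,1\}$-valued rule. It need not come from a regression estimate. Write $L(g)=P(g(X)\ne Y)$, and let $g^*$ be a Bayes rule with error $L^*$. The excess of the local probability of error over the local Bayes risk is

$$e(g,x)=|2m(x)-1|\,1_{[g(x)\ne g^*(x)]}.$$

Apply the construction of Section 1 to $g_n$ with $\mathscr W_j=\{1\}$. The result $\hat g_n$ is again $\{0,1\}$-valued. For such functions, differences of $\|g-m\|^2$ are differences of $L(g)$.

Lemma 1 and the second inequality of (4) bound both $L(a_{j,i})$ and $L(b_{j,i})$ by $L(g_{n'})+3\sum_{l\ge j}\delta_l$. Also $e(F_l,x)\le e(a_{j,i},x)+e(b_{j,i},x)$ for $j\le l\le i$. We may now take $\kappa_j=2\log(2j+2)$, and so

$$E\int\sup_{N\ge n}e(\hat g_N,x)\,\mu(dx)\le2\big(EL(g_{n'})-L^*\big)+O\Big(\sqrt{\frac{\log\log n}{n}}\Big).$$

Hence every Bayes risk consistent rule has a version that, almost surely, agrees with $g^*$ from some time on at $\mu$-almost every $x$ with $m(x)\ne1/2$.

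*Remark 5.* (Related work.) The closest result known to us is that of Bousquet et al. (2022). Following Pestov (2022), they turn any classification rule into one with nonincreasing expected error, by validating on blocks of geometrically growing length. Our schedule is borrowed from this work. Their conclusion concerns the integrated error and gives no control of the predictions at a point. To our knowledge, inequalities (6) and (7) for an arbitrary estimate are new, as is the characterization in Theorem 3.

Several of the ingredients are classical. Projections onto lattices and their martingale-type convergence go back to Brunk (1965) and Brunk and Johansen (1970), where the distribution is known. For martingales, bounds on the range are studied by Dubins, Gilat and Meilijson (2009), and jump inequalities originate with Lépingle (1976). The windows are the play operators of Krasnosel'skii and Pokrovskii (1989). Amplification by medians appears in Nemirovsky and Yudin (1983). Hiding random structure at a fine scale is the device of Devroye (1982b).

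The recursion in the proof of Theorem 5 resembles the "be the leader" argument of Kalai and Vempala (2005). Lipschitz regression in metric spaces was analyzed, for the integrated error, by Gottlieb, Kontorovich and Krauthgamer (2017). Schmidt-Hieber and Zamolodtchikov (2022) give local rates on an interval when the regression function is Lipschitz. Theorem 5 assumes no smoothness of $m$ and no regularity of $\mu$.

## References

1. Algoet, P., Györfi, L.: Strong universal pointwise consistency of some regression function estimates. J. Multivariate Anal. **71**, 125–144 (1999)
2. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford: Oxford University Press 2013
3. Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., Stemmer, U.: Monotone learning. arXiv:2202.05246 (2022)
4. Brunk, H.D.: Conditional expectation given a σ-lattice and applications. Ann. Math. Statist. **36**, 1339–1350 (1965)
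5. Brunk, H.D., Johansen, S.: A generalized Radon–Nikodym derivative. Pacific J. Math. **34**, 585–617 (1970)
6. Devroye, L.: On the almost everywhere convergence of nonparametric regression function estimates. Ann. Statist. **9**, 1310–1319 (1981)
7. Devroye, L.: Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates. Z. Wahrscheinlichkeitstheorie verw. Gebiete **61**, 467–481 (1982a)
8. Devroye, L.: Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. IEEE Trans. Pattern Anal. Machine Intell. **4**, 154–157 (1982b)
9. Dubins, L.E., Gilat, D., Meilijson, I.: On the expected diameter of an $L_2$-bounded martingale. Ann. Probab. **37**, 393–402 (2009)
10. Gottlieb, L.-A., Kontorovich, A., Krauthgamer, R.: Efficient regression in metric spaces via approximate Lipschitz extension. IEEE Trans. Inform. Theory **63**, 4838–4849 (2017)
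11. Greblicki, W., Krzyżak, A., Pawlak, M.: Distribution-free pointwise consistency of kernel regression estimate. Ann. Statist. **12**, 1570–1575 (1984)
12. Györfi, L., Kohler, M., Krzyżak, A., Walk, H.: A Distribution-Free Theory of Nonparametric Regression. New York: Springer 2002
13. Györfi, L., Pestov, V.G., Walk, H., Weiss, R.: On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896 (2026)
14. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. System Sci. **71**, 291–307 (2005)
15. Kozek, A.S., Leslie, J.R., Schuster, E.F.: On a universal strong law of large numbers for conditional expectations. Bernoulli **4**, 143–165 (1998)
16. Krasnosel'skii, M.A., Pokrovskii, A.V.: Systems with Hysteresis. Berlin: Springer 1989
17. Lépingle, D.: La variation d'ordre $p$ des semi-martingales. Z. Wahrscheinlichkeitstheorie verw. Gebiete **36**, 295–316 (1976)
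18. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. New York: Wiley 1983
19. Pestov, V.: A universally consistent learning rule with a universally monotone error. J. Mach. Learn. Res. **23** (2022)
20. Schmidt-Hieber, J., Zamolodtchikov, P.: Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003 (2022)
21. Stone, C.J.: Consistent nonparametric regression. Ann. Statist. **5**, 595–645 (1977)
22. Walk, H.: A universal strong law of large numbers for conditional expectations via nearest neighbors. J. Multivariate Anal. **99**, 1035–1050 (2008)
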